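# A Short Proof of the Threshold Structure in Sequential Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner carries a divisible resource along a fixed route, learns each location's demand on arrival, and wants the smallest fill rate to be large. Gao, Iravani and Sinclair (2026) showed that, under both the *forward* and the *ex-post* objective, an optimal allocation is governed by a threshold in the current demand. We give a short, self-contained proof of these two theorems. It rests on one comparison: if withholding resource pays at some demand, then it pays at every larger demand. The comparison uses no derivatives, and it yields the threshold for all independent demands with compact support in $(0,\infty)$, including discrete ones. For demands without atoms, we also prove the differentiability behind the first-order statements in the two theorems. This recovers both theorems in full, with their original convention for thresholds outside the demand range.

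*Key words:* Sequential Fair Allocation, Threshold Policies, Dynamic Programming, Max-min Fairness

## 1. Introduction

A mobile food pantry must decide how much to leave at each stop before it knows what later stops will need. Generosity now raises the current fill rate, the fraction of demand that is met, but it may lower the fill rates of everyone still waiting. Relief agencies and medical stockpiles face the same choice.

The main results of Gao et al. (2026), their Theorems 1 and 2, describe the optimal choice along a fixed route when demands are independent and continuously distributed on bounded positive intervals. Demands up to a threshold are served at a target fill rate, and larger demands are served at a lower rate. The target is one under the Forward objective. Under the Ex-Post objective it is the smallest fill rate given so far. The theorems also locate the threshold when capacity is scarce or abundant, and give first-order conditions for the threshold and the allocation.

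The original proof passes through twelve lemmas and two propositions. It establishes an *equating property* of optimal policies, imports supermodularity from Ma et al. (2023), applies theorems of Berge and Topkis, and works with second derivatives of the value functions. This leads to our question:

> *Can the threshold structure be read directly from the Bellman equation?*

### 1.1. Main Contributions

We show that it can. Throughout, the route is fixed and demands are independent with compact support in $(0,\infty)$.

**Threshold Structure by Direct Comparison.** For each objective we write down when a fill rate below the target beats the target. Each term of the resulting expression, (6) or (7), is monotone in the current demand because the continuation value is concave and non-decreasing. This gives the threshold without the equating property, supermodularity, or derivatives. The argument also covers discrete demands, such as those in the experiments of Gao et al. (2026).

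**First-Order Conditions.** The original proof takes the value functions to be twice differentiable, noting that supergradients can be used instead. We need only first derivatives, and we prove that they exist when demands have no atoms (Lemma 2). This gives the stationarity and root conditions, as well as the endpoint of the Ex-Post scarce regime. Neither densities nor connected supports are needed.

**Paper Organization.** Section 2 places both objectives in one recursion. Section 3 states the two theorems and proves that the thresholds exist. Appendix A proves the basic properties of the recursion, and Appendix B treats the capacity regimes and first-order conditions.

### 1.2. Related Work

**Stochastic Fair Resource Allocation.** Lien et al. (2014) introduced sequential allocation with a minimum fill rate objective, and Manshadi et al. (2021) analyzed a proportional policy under correlated demands. Gao et al. (2026) take the Forward objective from the first paper and the Ex-Post objective from the second. Ma et al. (2023) obtain a two-threshold policy in terms of the largest past shortfall, whereas the thresholds here are in the current demand. Salamat et al. (2026) study a variant with strategic reports.

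The closest work is Gao et al. (2026), which contains the only earlier proof of the two theorems known to us. Parts (a) and (b) of our Lemma 1 essentially appear there, in part through Ma et al. (2023). So do a version of the first formula in (8) and a non-strict version of (9). We prove all of these from scratch. We do not revisit that paper's routing results.

**Concavity and Comparative Statics.** Our comparison is a single-crossing argument in the spirit of Milgrom and Shannon (1994) and Topkis (1998), though it invokes none of their theorems. For Ex-Post we use homogeneity where the original proof uses supermodularity; the link between these properties and concavity is classical (see Marinacci and Montrucchio 2008). Preservation of concavity under partial maximization is standard (Boyd and Vandenberghe 2004, Section 3.2.5). The last step of Lemma 2 is the envelope argument of Benveniste and Scheinkman (1979).

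## 2. Model and Preliminaries

**Technical Notation.** We write $a\wedge b=\min\{a,b\}$. Empty sums are zero.

### 2.1. Problem Set-up

Fix a static route and number the nodes $1,\dots,N$ in the order visited. Their demands $D_1,\dots,D_N$ are independent. The support of $D_n$ is a compact subset of $(0,\infty)$ with least point $d_n^{\min}$ and greatest point $d_n^{\max}$. Put
$$m_n=\sum_{i=n}^N d_i^{\min},\qquad M_n=\sum_{i=n}^N d_i^{\max}.$$

At stage $n$ the planner holds capacity $c$, observes demand $d$, and allocates $\pi\in[0,c\wedge d]$. The fill rate is $x=\pi/d$. Under Ex-Post, $\beta$ denotes the smallest earlier fill rate, initially $1$. Under Forward, the past plays no role and we set $\beta=1$.

### 2.2. Dynamic Programming Formulations

The following are the dynamic programs of Gao et al. (2026) for a fixed route. They make sense for every $d>0$.

**Forward.** Let $Z_N(c,d)=1\wedge (c/d)$, and for $n<N$,
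$$Z_n(c,d)=\max_{0\le\pi\le c\wedge d}h_n(\pi),\qquad h_n(\pi)=\mathbb E\Big[\frac{\pi}{d}\wedge Z_{n+1}(c-\pi,D_{n+1})\Big].\tag{1}$$

**Ex-Post.** Let $W_N(c,d,\beta)=\beta\wedge(c/d)$, and for $n<N$,
$$W_n(c,d,\beta)=\max_{0\le\pi\le c\wedge d}h_n(\pi),\qquad h_n(\pi)=\mathbb E\Big[W_{n+1}\Big(c-\pi,D_{n+1},\beta\wedge\frac{\pi}{d}\Big)\Big].\tag{2}$$

**A Common Recursion.** For all $c,\beta\ge0$ and $d>0$, let $V_N(c,d,\beta)=\beta\wedge(c/d)$. For $n<N$, let
$$V_n(c,d,\beta)=\max_{0\le x\le\beta\wedge(c/d)}G_n(c-xd,\,x),\tag{3}$$
where
$$G_n(r,x)=\begin{cases}\mathbb E[x\wedge V_{n+1}(r,D_{n+1},1)]&\text{(Forward)},\\ \mathbb E[V_{n+1}(r,D_{n+1},x)]&\text{(Ex-Post)}.\end{cases}$$
In both cases write $v_n(r)=G_n(r,1)$.

Under Forward, $Z_n(c,d)=V_n(c,d,1)$. Under Ex-Post, $W_n=V_n$ for $\beta\le1$ by induction: $V_{n+1}$ is non-decreasing in capacity (Lemma 1), so an allocation above $\beta d$ is never better than $\beta d$. For both objectives,
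$$h_n(\pi)=G_n(c-\pi,\ \pi/d)\qquad\text{for }0\le\pi\le c\wedge\beta d.\tag{4}$$

### 2.3. Dynamic Programming Properties

One backward induction, given in Appendix A, yields the following.

**Lemma 1 (Basic Properties).** *The following hold at every stage, with $n<N$ in statements about $G_n$.*

*(a) $V_n$ and $G_n$ are continuous, and $V_n(\cdot,d,\cdot)$ and $G_n$ are concave and non-decreasing on $[0,\infty)^2$. Moreover, $0\le V_n\le\beta$, with $V_n>0$ exactly when $c,\beta>0$. Likewise $0\le G_n\le x$, with $G_n>0$ exactly when $r,x>0$.*

*(b) $V_n(c,d,1)=1$ if and only if $c\ge d+M_{n+1}$. The function $V_n(\cdot,d,1)$ is strictly increasing on $[0,d+M_{n+1}]$.*

*(c) Under Ex-Post, $V_n(\lambda c,d,\lambda\beta)=\lambda V_n(c,d,\beta)$ and $G_n(\lambda r,\lambda x)=\lambda G_n(r,x)$ for $\lambda>0$. In particular, $G_n(r,x)=x\,v_n(r/x)$ for $x>0$.*

We also use an elementary fact. If $f$ is concave and non-decreasing on $[0,\infty)$ and $s>0$, then
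$$-f(c-d)\quad\text{and}\quad f(c-d+s)-f(c-d)\quad\text{are non-decreasing in }d\in(0,c].\tag{5}$$

## 3. Optimal Allocation Policy under Static Routing

We take $c>0$ and $\beta\in(0,1]$, since otherwise every allocation has value zero. At stage $N$ the allocation $c\wedge\beta d$ is optimal, so the threshold there is $c/\beta$. The theorems below treat $n<N$.

**Definition 1 (Rationed Demand).** Given the stage, $c$ and $\beta$, a demand $d>0$ is **rationed** if the allocation $\beta d$ is infeasible or not optimal.

For $n<N$ and $0<d<c/\beta$, the **marginal profit on the boundary** $\varphi_n(d)$ is the left derivative of $h_n$ at $\pi=\beta d$. When $h_n$ is differentiable on $(0,\beta d)$, concavity shows that this also equals $\lim_{\pi\uparrow\beta d}h_n'(\pi)$.

### 3.1. Forward Objective

**Theorem 1 (Threshold Policy under Forward).** *In the model of Section 2.1, let $n<N$ and $c>0$. Put $\underline c=d_n^{\min}+d_{n+1}^{\min}+M_{n+2}$. There is $\tau\in[0,c)$ with the following properties.*

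*(a) If $d\le\tau$, allocating $d$ is optimal. If $d>\tau$, every optimal allocation $\Pi$ satisfies $0<\Pi<c\wedge d$.*

*(b) If $c<\underline c$, then $\tau<d_n^{\min}$. If $c\ge M_n$, then $\tau\ge d_n^{\max}$.*

*(c) Suppose that $D_{n+1},\dots,D_N$ have no atoms. Then $h_n'(\Pi)$ exists and is zero for each $\Pi$ in (a). If $c\ge\underline c$, then $\tau>0$ and $\varphi_n(\tau)=0$.*

**Remark 1.** Continuous distributions have no atoms, so all three parts apply under the hypotheses of Gao et al. (2026). By (b), the policy on $[d_n^{\min},d_n^{\max}]$ is unchanged if $\tau$ is replaced by
$$t_n(c)=\begin{cases}0,&c<\underline c&\text{(scarce)},\\ \tau,&\underline c\le c\le M_n&\text{(intermediate)},\\ c,&c>M_n&\text{(abundant)}.\end{cases}$$
By (c), the middle value is a root of $\varphi_n$. This is their Theorem 1.

We prove part (a) here and defer parts (b) and (c) to Appendix B.

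*Proof of Theorem 1(a).* Write $z(r)=Z_{n+1}(r,D_{n+1})$. By Lemma 1(a), this random function is continuous, concave and non-decreasing, with values in $[0,1]$. For $d\le c$, the gain from allocating $d-s$ instead of $d$ is
$$\Delta(d,s)=\mathbb E\Big[\Big(1-\frac sd-z(c-d)\Big)\wedge\Big(z(c-d+s)-z(c-d)\Big)\Big].\tag{6}$$
This expression is at most zero when $s\ge d$. Hence $d\le c$ is rationed if and only if $\Delta(d,s)>0$ for some $s>0$.

By (5), both terms of the minimum are non-decreasing in $d$. Thus $\Delta(\cdot,s)$ is non-decreasing, and it is continuous by bounded convergence. The rationed demands in $(0,c]$ therefore form a relatively open set that is closed upward.

The demand $d=c$ is rationed because $G_n(0,1)=0<V_n(c,c,1)$, and every $d>c$ is rationed by infeasibility. So the rationed demands form an interval $(\tau,\infty)$ with $0\le\tau<c$.

Finally, an optimal allocation has positive value, so it is neither $0$ nor $c$ by Lemma 1(a). For $d>\tau$ it is also less than $d$. ∎

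### 3.2. Ex-Post Objective

**Theorem 2 (Threshold Policy under Ex-Post).** *In the model of Section 2.1, let $n<N$, $c>0$ and $\beta\in(0,1]$. There is $\tau\in[0,c/\beta)$ with the following properties.*

*(a) If $d\le\tau$, allocating $\beta d$ is optimal. If $d>\tau$, every optimal allocation $\Pi$ satisfies $0<\Pi<c\wedge\beta d$.*

*(b) If $c<\beta m_n$, then $\tau<d_n^{\min}$. If $c\ge\beta M_n$, then $\tau\ge d_n^{\max}$.*

*(c) Suppose that $D_{n+1},\dots,D_N$ have no atoms. Then $h_n'(\Pi)$ exists and is zero for each $\Pi$ in (a), and $\varphi_n(\tau)=0$ whenever $\tau>0$. Moreover, $\tau<d_n^{\min}$ also when $c=\beta m_n$.*

**Remark 2.** For continuous distributions, the policy on $[d_n^{\min},d_n^{\max}]$ is therefore described by
$$t_n(c,\beta)=\begin{cases}0,&c\le\beta m_n&\text{(scarce)},\\ \tau,&\beta m_n<c<\beta M_n&\text{(intermediate)},\\ c/\beta,&c\ge\beta M_n&\text{(abundant)}.\end{cases}$$
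The middle value is a root of $\varphi_n$ unless it is $0$. This gives Theorem 2 of Gao et al. (2026), whose accompanying remark and proof likewise record a threshold below $d_n^{\min}$ as $0$. Example 1 in Appendix B shows that this convention cannot be dropped.

*Proof of Theorem 2(a).* Allocations above $\beta d$ are never better than $\beta d$, so we may work with (4). By Lemma 1(c), the problem at $(c,d,\beta)$ is the problem at $(c/\beta,d,1)$ with allocations and values multiplied by $\beta$. This scaling preserves the rationed demands and the derivatives of $h_n$. We may therefore take $\beta=1$ in all three parts of the theorem.

Let $d\le c$. Fill rate $1$ has value $v_n(c-d)$, and fill rate $0$ has value $0$. Every other fill rate has the form $x=c/(c+s)$ with $s>0$. By Lemma 1(c), its value is
$$G_n(c-xd,x)=\frac{c}{c+s}\,v_n(c-d+s).$$
Hence $d$ is rationed if and only if, for some $s>0$,
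$$\Delta(d,s):=\big[v_n(c-d+s)-v_n(c-d)\big]-\frac sc\,v_n(c-d)>0.\tag{7}$$
This $\Delta(\cdot,s)$ is continuous, and it is non-decreasing by (5). The proof now finishes exactly as for Theorem 1(a). ∎

## 4. Conclusion

Along a fixed route with independent demands, both threshold theorems come from one observation. A larger current demand leaves less capacity behind, which lowers the continuation value and raises the value of each unit saved. Both effects favor withholding. Continuity of the demand distributions enters only through the first-order conditions and one endpoint of a capacity regime.

The argument relies on concavity, which may fail when the route adapts to observed demand. We do not address that case.

## Appendix A. Proof of Basic Properties in Section 2.3

*Proof of Lemma 1.* All claims are clear for $V_N=\beta\wedge(c/d)$. Assume them for $V_{n+1}$.

(a) The claims about $G_n$ follow by taking minima and expectations, with bounded convergence for continuity.

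Substituting $x=\theta\cdot(\beta\wedge(c/d))$ in (3) writes $V_n$ as the maximum of a continuous function over $\theta\in[0,1]$. So the maximum is attained and $V_n$ is continuous.

For fixed $d$, the feasible triples $(c,\beta,x)$ form a convex set on which $G_n(c-xd,x)$ is concave. Averaging optimal triples shows that $V_n$ is concave in $(c,\beta)$. Raising $c$ or $\beta$ keeps each $x$ feasible and does not lower its value, so $V_n$ is non-decreasing.

The bounds $0\le G_n\le x$ give $0\le V_n\le\beta\wedge(c/d)$. If $c,\beta>0$, then $\theta=1/2$ has positive value.

(b) Since $G_n\le x$, we have $V_n(c,d,1)=1$ exactly when $d\le c$ and $V_{n+1}(c-d,D_{n+1},1)=1$ almost surely. By induction this means $c-d\ge D_{n+1}+M_{n+2}$ almost surely, that is, $c\ge d+M_{n+1}$. A concave non-decreasing function is strictly increasing until it reaches its maximum.

(c) The function $G_n$ inherits homogeneity from $V_{n+1}$. Multiplying $(c,\beta,x)$ by $\lambda$ preserves feasibility in (3) and multiplies the objective by $\lambda$. ∎

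## Appendix B. Proof of Threshold Structure in Section 3

By the scaling in Section 3.2, we take $\beta=1$ throughout. Recall that $d$ is rationed exactly when $d>\tau$.

*Proof of Theorems 1(b) and 2(b).*

**Case I (Abundant Capacity).** Let $c\ge M_n$. Then $V_n(c,d_n^{\max},1)=1$ by Lemma 1(b), and only fill rate $1$ can attain this value. So $d_n^{\max}$ is not rationed.

**Case II (Scarce Capacity, Forward).** Let $c<\underline c$ and $d=d_n^{\min}$. We show that $d$ is rationed, and may assume $d<c$. Then $c-d<d_{n+1}^{\min}+M_{n+2}$.

By Lemma 1, $Z_{n+1}(c-d,\cdot)$ is continuous and less than $1$ on the compact support of $D_{n+1}$. So it is at most $1-\varepsilon$ there for some $\varepsilon>0$. For $0<s<\varepsilon d$, the first term of the minimum in (6) is positive. The second is positive by the strict monotonicity in Lemma 1(b). Hence $\Delta(d,s)>0$.

**Case III (Scarce Capacity, Ex-Post).** We begin with an observation.

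> (L) If every demand in the support of $D_{n+1}$ is rationed at stage $n+1$ with capacity $\rho>0$, then $v_n(r)=r\,v_n(\rho)/\rho$ on $[0,\rho]$.

Indeed, for each such demand the optimal fill rate is below $1$. By concavity, it remains optimal when the slack constraint $x\le1$ is relaxed to $x\le b$, for any $b\ge1$. Hence $G_n(\rho,b)=v_n(\rho)$, and Lemma 1(c) gives $v_n(\rho/b)=v_n(\rho)/b$. This proves (L).

We now show by backward induction that every $d\ge d_n^{\min}$ is rationed when $0<c<m_n$. For $n=N$ this holds by infeasibility. For $n<N$, the induction hypothesis lets us apply (L) to every $\rho\in(0,m_{n+1})$. By continuity, $v_n(r)=ar$ on $[0,m_{n+1}]$ for some $a>0$.

We may assume $d_n^{\min}\le d<c$, so that $0<c-d<m_{n+1}$. Then $v_n(c-d)=a(c-d)$ and $v_n'(c-d)=a$, so (7) gives
$$\lim_{s\downarrow0}\frac{\Delta(d,s)}{s}=a-\frac{a(c-d)}{c}=\frac{ad}{c}>0.$$
Hence $d$ is rationed. ∎

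For part (c) we need to know that the derivatives exist. The next lemma is proved in Section B.1.

**Lemma 2 (Smoothness).** *Let $n<N$, and suppose that $D_{n+1},\dots,D_N$ have no atoms. Then $v_n$ is continuously differentiable on $(0,\infty)$, and $G_n$ is differentiable on $(0,\infty)\times(0,1)$. For $\beta=1$ and $0<d<c$,*
$$\varphi_n(d)=\begin{cases}\dfrac{\mathbb P(D_{n+1}\le c-d-M_{n+2})}{d}-v_n'(c-d)&\text{(Forward)},\\[3mm] \dfrac{v_n(c-d)-c\,v_n'(c-d)}{d}&\text{(Ex-Post)}.\end{cases}\tag{8}$$
*In particular, $\varphi_n$ is continuous on $(0,c)$.*

*Proof of Theorems 1(c) and 2(c).* By (4) and Lemma 2, $h_n$ is differentiable on $(0,c\wedge d)$. Each $\Pi$ in part (a) is a maximizer inside this interval, so $h_n'(\Pi)=0$.

Since $h_n$ is concave, a demand $d<c$ is rationed exactly when $\varphi_n(d)<0$. Thus $\varphi_n\ge0$ on $(0,\tau]$ and $\varphi_n<0$ on $(\tau,c)$. If $\tau>0$, continuity gives $\varphi_n(\tau)=0$.

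Under Forward, let $c\ge\underline c$. As $d\downarrow0$, the probability in (8) tends to a limit of at least $\mathbb P(D_{n+1}\le d_{n+1}^{\min}+d_n^{\min})>0$. So $\varphi_n(d)\to\infty$, and therefore $\tau>0$.

Under Ex-Post, let $c=m_n$ and $d=d_n^{\min}$, so that $c-d=m_{n+1}$. The function $v_n$ equals $ar$ on $[0,m_{n+1}]$ and is differentiable at $m_{n+1}$, so $v_n'(c-d)=a$. The limit in Case III again shows that $d$ is rationed. ∎

### B.1. Auxiliary Lemma

*Proof of Lemma 2.* We use backward induction, carrying along the following statement.

> (S$_k$) For each fixed $r>0$, the function $V_k(\cdot,D_k,1)$ is almost surely differentiable at $r$.

Statement (S$_N$) holds because $\mathbb P(D_N=r)=0$. We assume (S$_{n+1}$) and prove both the lemma at stage $n$ and (S$_n$).

Write $z=V_{n+1}(\cdot,D_{n+1},1)$. This function is concave and non-decreasing with values in $[0,1]$, so it is $(1/\varepsilon)$-Lipschitz on $[\varepsilon,\infty)$ for each $\varepsilon>0$. Dominated convergence therefore justifies each differentiation under an expectation below. In particular, $v_n=\mathbb E z$ is differentiable on $(0,\infty)$. Its derivative is continuous, since a monotone derivative has no jumps.

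**Ex-Post.** The function $G_n(r,x)=x\,v_n(r/x)$ is differentiable for all $r,x>0$. Differentiating $h_n(\pi)=(\pi/d)\,v_n(cd/\pi-d)$ at $\pi=d$ gives (8).

**Forward.** We first rule out ties in the minimum. For every stage $k$,
$$0<Z_k(r,d)<1\ \text{ and }\ 0<d'<d\quad\Longrightarrow\quad Z_k(r,d')>Z_k(r,d).\tag{9}$$
This is clear for $k=N$. For $k<N$, let $x>0$ be an optimal fill rate at demand $d$. At demand $d'$, use the fill rate $1\wedge\lambda x$ with $1<\lambda<d/d'$, which consumes strictly less capacity. By Lemma 1(b), each term of $x\wedge Z_{k+1}(r-xd,D_{k+1})$ then either stays at $1$ or strictly increases. So the minimum never falls, and it rises whenever it was below $1$. That event has positive probability, which proves (9).

Fix $r>0$ and $0<x<1$. By (9), at most one value of $D_{n+1}$ gives $z(r)=x$, so almost surely there is no tie. The function $(r,x)\mapsto x\wedge z(r)$ is thus almost surely differentiable at the chosen point. Hence its expectation $G_n$ is differentiable there.

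Next, $\varphi_n(d)=-\lim_{s\downarrow0}\Delta(d,s)/s$ with $\Delta$ from (6). On the event $z(c-d)=1$, the integrand in (6) equals $-s/d$, and $z'(c-d)=0$ almost surely. Off this event, the integrand equals $z(c-d+s)-z(c-d)$ for all small $s$. Hence
$$\varphi_n(d)=\frac{\mathbb P(z(c-d)=1)}{d}-v_n'(c-d),$$
which is (8) by Lemma 1(b).

**Proof of (S$_n$).** Under either objective, fix $c,d>0$ and let $x$ be optimal for $V_n(c,d,1)$. The optimal value is positive, so $x>0$ and $xd<c$. The function $g(y)=G_n(y-xd,x)$ is differentiable at $c$ by the above; when $x=1$, it equals $v_n(y-d)$.

Put $f=V_n(\cdot,d,1)$. Then $f\ge g$ near $c$ and $f(c)=g(c)$, so the one-sided derivatives satisfy $f'_-(c)\le g'(c)\le f'_+(c)$. Concavity gives $f'_+(c)\le f'_-(c)$. Thus $f$ is differentiable at $c$, which proves (S$_n$). ∎

### B.2. The Convention in Remark 2

The following example is not used in the proofs. It shows that under Ex-Post, $\varphi_n$ need not have a root in the intermediate regime.

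**Example 1.** Let $N=3$, with $D_1$ uniform on $[0.1,1]$ and $D_2,D_3$ uniform on $[1,2]$. Take $\beta=1$ and $c=2.3$, so that $m_1=2.1<c<5=M_1$.

For $r\in[1,2]$ we have $v_2(r)=r-1+r\ln(2/r)$. At stage 2 with capacity $2.3$, formula (8) gives $\varphi_2(1)=0.3-\ln(2/1.3)<0$. So every demand $d\ge1$ is rationed there.

By (L), $v_1(r)=ar$ on $[0,2.3]$ for some $a>0$. Then (8) gives $\varphi_1(d)=-a$ for all $d\in(0,c)$. Hence $\tau=0$ at stage 1, and $\varphi_1$ has no root.
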